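\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\mathbf{1}}

\title{The cost of identifying absorbing states for Q-learning with memory in symmetric two-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meylahn and Janssen find the absorbing states of two Q-learners with one-period memory in two-action games by testing every pure strategy pair. We study how far this computation can be improved in symmetric games with $n$ actions, for any fixed memory $m$ and any fixed rational discount factor. There are $2^{\Theta(n^{2m}\log n)}$ strategy pairs, but we show that the absorbing states can be described and counted in time $2^{O(n^{2m-1}\log n)}$, up to a polynomial in the input length. Under the exponential time hypothesis, the order of this exponent is optimal for $m=1$, and optimal up to the factor $\log n$ for $m\ge2$, even for deciding whether an absorbing state exists. That question is NP-complete for every $m$, and for $m=1$ it remains so with integer payoffs of size $O(n^2)$. With no complexity hypothesis, we prove that the number of linear conditions needed to bound the region of payoffs in which an absorbing state exists is $2^{\Theta(n^{2m-1}\log n)}$.
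\end{abstract}

\section{Introduction}

Pricing algorithms that remember past prices can learn to collude \cite{Calvano}. One way to study this is to determine the strategy pairs at which learning stops, because each strategy is the unique best response to the other in every state. These pairs are called absorbing states. They are strict subgame perfect equilibria with bounded memory, and such equilibria are locally stable under independent Q-learning with suitable learning and exploration rates \cite{AMPP}.

Usui and Ueda \cite{Usui} found the symmetric absorbing states of the prisoner's dilemma with memory one. Meylahn and Janssen \cite{MJ} automated the calculation. They tested all 256 strategy pairs in the prisoner's dilemma, the stag hunt and the hawk-dove game, and tabulated the critical conditions on the payoffs at which absorbing states appear. They propose extending the method to more actions and longer memory. A third action has since been considered \cite{Meylahn}, and Ueda \cite{Ueda} gives a necessary condition and examples for memory two. With $n$ actions and memory $m$, however, each player has $n^{n^{2m}}$ strategies. A given pair is easy to check (see also \cite{Chica}), so the question is how much of the search can be avoided.

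Earlier results on repeated games do not settle this. The folk theorems for bounded memory \cite{BCS09,BCS16} let the discount factor approach one for a given game. A Nash equilibrium of a two-player repeated game with average payoffs can be found in polynomial time \cite{Littman}, while the hardness result of \cite{Borgs} needs three players. Best responses with a bounded number of states \cite{Papadimitriou} and pure equilibria of stochastic games \cite{Conitzer} are hard to compute, but there the input contains an automaton or a transition structure. Here the states and transitions are determined by $n$ and $m$, and the only input is one payoff matrix. We know of no earlier lower bound for this problem, and of no algorithm that improves on the order of the exponent in the exhaustive search.

This article answers the question in three steps, for every fixed $m$ and every fixed rational discount factor. (1) We give an algorithm that removes a factor $n$ from the exponent. (2) We show that, under the exponential time hypothesis, no further unbounded factor can be removed for memory one, and at most a factor of order $\log n$ for longer memory. (3) We determine the order of the logarithm of the number of critical conditions, unconditionally and for every memory length. Table~\ref{tab:summary} collects the bounds. The lower bounds in it use finely tuned payoffs, so we also show that the memory-one problem is NP-complete with small integer payoffs.

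\begin{table}[ht]
\centering
\begin{tabular}{lcc}\toprule
 & $m=1$ & fixed $m\ge2$\\\midrule
Exhaustive search & $\Theta(n^2\log n)$ & $\Theta(n^{2m}\log n)$\\
Algorithm of Theorem~\ref{thm:alg} & $O(n\log n)$ & $O(n^{2m-1}\log n)$\\
Excluded by the exponential time hypothesis & $o(n\log n)$ & $o(n^{2m-1})$\\
Number of critical conditions & $\Theta(n\log n)$ & $\Theta(n^{2m-1}\log n)$\\\bottomrule
\end{tabular}
\caption{Logarithms of the running times (ignoring polynomial factors) and of the number of critical conditions, as $n\to\infty$.}
\label{tab:summary}
\end{table}

Several ingredients come from earlier work. Lemma~\ref{lem:matching} extends an observation of Ueda \cite[Propositions 1 and 2]{Ueda}. Our equilibria use the stick-and-carrot punishments of Abreu \cite{Abreu}. The requirement that a deviation be recognizable from the remembered rounds follows Barlo, Carmona and Sabourian \cite{BCS09}. Encoding logarithmically many binary choices in one symbol is a standard device in lower bounds of the form $2^{\Omega(n\log n)}$ \cite{LMS}.

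Section~\ref{sec:setting} defines the model and Section~\ref{sec:method} develops the tools. Section~\ref{sec:results} states and proves the theorems, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Setting}
\label{sec:setting}

\subsection{Model}

Two players $i\in\{1,2\}$ choose from a set $A$ of $n\ge2$ actions. A player who uses $a$ against $b$ receives $r(a,b)$. We call an action pair $c=(a,b)$ a \emph{cell} and write $r_1(c)=r(a,b)$ and $r_2(c)=r(b,a)$. The \emph{mirror image} of $(a,b)$ is $(b,a)$. A \emph{deviation} of player $i$ from a cell is a cell that differs from it in the action of player $i$ only.

Throughout, the memory $m\ge1$ and the discount factor $\delta=\alpha/\beta\in(0,1)$ are fixed, where $\alpha$ and $\beta$ are coprime positive integers. Implied constants may depend on them. In statements about algorithms, the payoffs are rational and $L$ is their total length in binary.

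A \emph{state} $x\in(A^2)^m$ lists the last $m$ cells, oldest first. There are $S=n^{2m}$ states. We write $\bar x$ for $x$ without its oldest cell, so that playing $c$ in state $x$ leads to the state $\bar xc$. A \emph{strategy pair} is a map $f$ from states to cells. It need not be symmetric. Its values are the unique solution of
\begin{equation}
V_i(x)=r_i(f(x))+\delta V_i(\bar xf(x)).
\label{eq:value}
\end{equation}

\subsection{Learning}

Against the opponent's part of $f$, an action of player $i$ that produces the cell $c$ in state $x$ has Q-value $r_i(c)+\delta V_i(\bar xc)$. The pair $f$ is an \emph{absorbing state} if
\begin{equation}
V_i(x)>r_i(c)+\delta V_i(\bar xc)
\label{eq:abs}
\end{equation}
for all $x$, both $i$, and all deviations $c$ of player $i$ from $f(x)$. The Q-values then solve the Bellman equations, and $f$ is their unique greedy pair. This is the self-consistency check of \cite{MJ}. We call $f$ an \emph{equilibrium} if \eqref{eq:abs} holds with weak inequalities.

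Let $\mathcal A_n\subset\mathbb R^{n\times n}$ be the set of payoff matrices that have an absorbing state. The values are linear in $r$, so $\mathcal A_n$ is a finite union of open polyhedra. The \emph{number of critical conditions} $\chi_n$ is the least number of hyperplanes whose union contains the boundary of $\mathcal A_n$. Any table that describes by linear inequalities when an absorbing state exists must use at least $\chi_n$ different inequalities.

\subsection{Complexity}

The exponential time hypothesis (ETH) states that, for some $\epsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\epsilon\nu})$. By the sparsification lemma \cite{IPZ} and the standard linear-size reductions, ETH excludes running time $2^{o(\nu)}$, times a polynomial in the input length, for the following two problems:
\begin{itemize}
\item \emph{Subset sum:} given $\nu$ integers and a target, is the target the sum of a subset?
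\item \emph{3-coloring:} given a graph with $\nu$ vertices and edges in total, does it have a proper coloring with three colors?
\end{itemize}
Both problems are NP-complete, as is three-dimensional matching \cite{GJ}.

\section{Method}
\label{sec:method}

\subsection{Skeletons of self-consistent solutions}

A set of cells is a \emph{matching} if any two of its cells differ in both actions.

\begin{lemma}\label{lem:matching}
If $f$ is absorbing, then $E_y=\{f(x):\bar x=y\}$ is a matching for every $y\in(A^2)^{m-1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:value} and \eqref{eq:abs}, every cell of $E_y$ is a strict Nash equilibrium of the one-shot game with payoffs $r_i(c)+\delta V_i(yc)$. Two strict Nash equilibria cannot share a row or a column.
\end{proof}

A \emph{skeleton} consists of a nonempty matching $E_y$ for each $y\in(A^2)^{m-1}$ and a map $g$ on
\[
K=\{ye: y\in(A^2)^{m-1},\ e\in E_y\}
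\]
with $g(x)\in E_{\bar x}$. The skeleton of an absorbing state $f$ consists of the sets in Lemma~\ref{lem:matching} and the restriction of $f$ to $K$.

The set $K$ is closed under $x\mapsto\bar xg(x)$. A skeleton therefore determines $V_i$ on $K$, and with it the linear functions of the payoffs
\[
G_i(y,e)=r_i(e)+\delta V_i(ye),\qquad e\in E_y .
\]
We attach a list $\Lambda(x)$ to every state. For $x\in K$, let $\Lambda(x)=\{g(x)\}$. For $x=yc\notin K$, let $\Lambda(x)$ consist of the cells $e'\in E_{\bar x}$ such that
\begin{equation}
G_i(y,e)>r_i(c)+\delta G_i(\bar x,e')
\label{eq:list}
\end{equation}
whenever $c$ is a deviation of player $i$ from a cell $e\in E_y$. Since $E_y$ is a matching, there are at most two such pairs $(i,e)$.

\begin{lemma}\label{lem:skeleton}
For any skeleton, every $f\in\prod_x\Lambda(x)$ is absorbing. Every absorbing state belongs to this product for its own skeleton.
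\end{lemma}

\begin{proof}
In both statements, $f=g$ on $K$ and $f(x)\in E_{\bar x}$ for all $x$. Hence $V_i(x)=G_i(\bar x,f(x))$ for all $x$. Take a state $x$, put $y=\bar x$ and $e=f(x)$, and let $c$ be a deviation from $e$. Then $yc\notin K$, and \eqref{eq:abs} is exactly \eqref{eq:list} for the state $yc$ with $e'=f(yc)$. This proves the first statement. For the second, note that every $e\in E_y$ equals $f(x)$ for some $x$ with $\bar x=y$.
\end{proof}

To illustrate, take $m=1$. There are then $\sum_{k=1}^n\binom nk^2k!\,k^k$ skeletons. For $n=2,3,4$ this gives $12$, $243$ and $9040$, whereas a single player has $16$, $19683$ and about $4.3\cdot10^9$ strategies.

\subsection{From paths to games}
\label{sec:track}

For the lower bounds we build games in which every equilibrium needs one particular punishment. This punishment is acceptable to both players only if the play that follows it divides the payoff in a prescribed way.

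A \emph{path} is an infinite sequence of cells $\pi_0\pi_1\ldots$, and a \emph{window} consists of $m$ consecutive cells. A path is \emph{consistent} if equal windows are followed by equal cells. Every path generated by a strategy pair is consistent. A consistent path is eventually periodic, and its preperiod and period add up to at most $S$. It is \emph{admissible} if, in addition, any two windows that agree in their first $m-1$ cells have last cells that are equal or differ in both actions.

A \emph{track} consists of the following data:
\begin{itemize}
\item a set $B$ of actions and a nonempty set $T\subset B^2$ that is closed under mirror images;
\item real weights on $T$ with $w(b,a)=-w(a,b)$;
\item a target $\tau\in\mathbb R$ and a tolerance $\eta\in(0,1]$;
\item optionally, a real \emph{floor} $\theta(b)$ for each $b\in B$.
\end{itemize}
Floors are used only in Section~\ref{sec:small}. Choose an integer $H\ge1+|\tau|+\max|w|/(1-\delta)$ that also bounds all $|\theta(b)|$. If no floors are given, put $\theta(b)=-H$. Let
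\[
P=4H/\delta,\qquad M=P+3H,\qquad M'=3M/(1-\delta).
\]
The \emph{game of the track} has the actions $B\cup\{p,p',d,z\}$. We call $(p,p')$ and $(p',p)$ the \emph{sticks} and set
\begin{equation}
r(p,p')=-P-\delta\tau,\qquad r(p',p)=-P+\delta\tau,\qquad r(p,p)=r(p',p')=-M .
\label{eq:stick}
\end{equation}
The other payoffs are in Table~\ref{tab:game}. The action $d$ supplies the temptation to deviate, and $z$ prevents $d$ from being played in equilibrium.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}\toprule
$r(a,b)$ & $b\in B$ & $b\in\{p,p'\}$ & $b=d$ & $b=z$\\\midrule
$a\in B$ & $w(a,b)$ on $T$, otherwise $-M$ & $-M$ & $0$ & $M'$\\
$a\in\{p,p'\}$ & $-M$ & see \eqref{eq:stick} & $0$ & $M'$\\
$a=d$ & $\delta P+\theta(b)$ & $-(1-\delta)(P+\delta\eta)$ & $0$ & $-M'$\\
$a=z$ & $-M'$ & $-M'$ & $M'$ & $0$\\\bottomrule
\end{tabular}
\caption{The symmetric game of a track.}
\label{tab:game}
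\end{table}

For a path made of sticks and cells of $T$, write the discounted payoffs of players 1 and 2 from time $t$ onwards as $W_t-Z_t$ and $-W_t-Z_t$. Then
\[
Z_t=P\sum_{j\ge0}\delta^j\,\ind[\pi_{t+j}\text{ is a stick}],
\]
and whenever $\pi_t\in T$ we have
\begin{equation}
W_t=w(\pi_t)+\delta W_{t+1},\qquad Z_t=\delta Z_{t+1}.
\label{eq:rec}
\end{equation}

\begin{lemma}\label{lem:complete}
Suppose that an admissible path in $T$ has $W_0=\tau$ and satisfies $\theta(b)<W_t<-\theta(a)$ whenever $\pi_t=(a,b)$. Then the game of the track has an absorbing state. If no floors are given, the inequalities hold automatically.
\end{lemma}

\begin{proof}
Define $f$ by three rules.
\begin{enumerate}
\item[(i)] If $x$ ends in $(p,p')\pi_0\ldots\pi_{t-1}$ with $0\le t<m$, play $\pi_t$.
\item[(ii)] If $x=\pi_{t-m}\ldots\pi_{t-1}$ with $t\ge m$, play $\pi_t$.
\item[(iii)] Otherwise, play $(p,p')$.
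\end{enumerate}
This is well defined because the path is consistent and contains no stick. States of types (i) and (ii) have values $(W_t,-W_t)$. Since $W_0=\tau$, states of type (iii) have values $(-P,-P)$.

Every deviation leads to a state of type (iii). Indeed, a deviation from $(p,p')$ is neither $(p,p')$ nor a cell of $T$. A deviation $c$ from $\pi_t$ is not a stick. If $t\le m-2$, the new state ends in $(p,p')\pi_0\ldots\pi_{t-1}c$, which fits neither (i) nor (ii). If $t\ge m-1$, the new state is $\pi_{t-m+1}\ldots\pi_{t-1}c$. It contains no stick, and by admissibility it is not a window of the path.

A player who deviates from $(p,p')$ therefore obtains at most $-(1-\delta)(P+\delta\eta)-\delta P<-P$. If player 1 deviates from $\pi_t=(a,b)$, the best choice is $d$, because $\delta P+\theta(b)\ge3H$. It yields $\delta P+\theta(b)-\delta P<W_t$. In the same way, player 2 obtains at most $\theta(a)<-W_t$. The last statement of the lemma follows from $|W_t|<H$.
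\end{proof}

\begin{lemma}\label{lem:sound}
If the game of the track has an equilibrium, then there is a consistent path of sticks and cells of $T$ such that
\begin{equation}
|W_0-\tau|+Z_0\le\eta
\label{eq:target}
\end{equation}
and, whenever $\pi_t=(a,b)\in T$,
\begin{equation}
W_t-Z_t\ge\theta(b)-\eta,\qquad -W_t-Z_t\ge\theta(a)-\eta .
\label{eq:floor}
\end{equation}
If $\eta<\beta^{-S}$, the path contains no stick.
\end{lemma}

\begin{proof}
Let $f$ be an equilibrium and put $\mu_i=\min_xV_i(x)$. If the opponent of player $i$ uses $b$ in state $x$, then
\begin{equation}
V_i(x)\ge r(a,b)+\delta\mu_i\qquad\text{for every action }a.
\label{eq:secure}
\end{equation}

\emph{Step 1: $d$ and $z$ are never played.} Apply \eqref{eq:secure} with $a=p$ in a state that attains $\mu_i$. This gives $\mu_i\ge-M/(1-\delta)$. The two payoffs in any cell add up to at most $M$, so $V_i\le2M/(1-\delta)$. Against $d$ or $z$ some action earns $M'$. By \eqref{eq:secure}, this would give $V_i(x)\ge(3-\delta)M/(1-\delta)$, a contradiction.

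\emph{Step 2: only sticks and cells of $T$ are played.} By Step 1, we have $V_i\le H$. Also by Step 1, applying \eqref{eq:secure} with $a=d$ in a state that attains $\mu_i$ gives
\begin{equation}
\mu_i\ge-P-\delta\eta.
\label{eq:mu}
\end{equation}
Playing a cell with payoff $-M$ would give a value of at most $-M+H=-P-2H$, contradicting \eqref{eq:mu}.

\emph{Step 3: a stick is played in some state.} Otherwise $|V_i|\le H$. In a state where $(a,b)\in T$ is played, \eqref{eq:secure} with the action $d$ then gives $V_1(x)\ge\delta P+\theta(b)-\delta H\ge2H$, a contradiction.

\emph{Step 4: the path.} Exchanging the players if necessary, we may assume that $f(x)=(p,p')$ for some $x$. Let $\pi$ be the path that follows this stick. The values in $x$ are $-P\pm\delta(W_0-\tau)-\delta Z_0$, so \eqref{eq:mu} gives \eqref{eq:target}. The inequalities \eqref{eq:floor} follow from \eqref{eq:secure} with the action $d$, together with \eqref{eq:mu}. Finally, if $\pi$ contains a stick, it contains one before time $S$, and then $Z_0\ge P\delta^S\ge\beta^{-S}$.
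\end{proof}

\subsection{From equations to paths}

We now use the single condition \eqref{eq:target} to impose many exact equations. The first step is a uniqueness property of expansions in powers of $\delta$.

\begin{lemma}\label{lem:digits}
Let $\epsilon_t\in\{-1,0,1\}$ be eventually periodic and not identically zero, with $\sum_t\epsilon_t\delta^t=0$. If $\epsilon_s$ is the first nonzero entry, then $\epsilon_t=-\epsilon_s$ for all $t>s$. In particular, infinitely many entries are nonzero.
\end{lemma}

\begin{proof}
We may assume that $s=0$. If $k$ is the period, then $(1-X^k)\sum_t\epsilon_tX^t$ is an integer polynomial with constant term $\pm1$ and root $\delta$. The rational root theorem gives $\alpha=1$, so $\delta\le1/2$. Hence
\[
1=\Big|\sum_{t\ge1}\epsilon_t\delta^t\Big|\le\frac{\delta}{1-\delta}\le1 ,
\]
and equality requires $\epsilon_t=-\epsilon_0$ for all $t\ge1$.
\end{proof}

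A \emph{word problem} consists of disjoint action sets $R$ and $R'$, a set $T^+\subset R\times R'$ partitioned into classes, a sequence of classes $C_0,\ldots,C_{\ell-1}$, and finitely many equations
\begin{equation}
\sum_{t}\delta^tw_j(\pi_t)=\tau_j
\label{eq:word}
\end{equation}
with rational weights $w_j$ on $T^+$ and rational targets $\tau_j$. A \emph{solution} is a word $\pi_0\ldots\pi_{\ell-1}$ with $\pi_t\in C_t$ that satisfies the equations.

A word is \emph{repeat-free} if windows at different positions are different. It is \emph{separated} if windows at different positions that agree in their first $m-1$ cells have last cells that differ in both actions.

Introduce two \emph{closing cells} $c'$ and $c''$ on four new actions. To \emph{close} a word means to append $c'c''c''c''\ldots$ to it. Closing a separated word gives an admissible path. Indeed, take two windows at different positions, the later of which ends in a closing cell. If their last cells share an action, then both windows end in $c''$ and both are followed by $c''$.

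\begin{lemma}\label{lem:word}
From a word problem one can construct in polynomial time a symmetric game with $|R|+|R'|+8$ actions such that:
\begin{enumerate}
\item[(a)] if there is a separated solution, the game has an absorbing state;
\item[(b)] if the game has an equilibrium, there is a repeat-free solution.
\end{enumerate}
With one more action $D$, one can instead make the constant pair $f\equiv(D,D)$ absorbing, while (a) and (b) hold for absorbing states and equilibria other than this pair.
\end{lemma}

\begin{proof}
Add the closing cells to $T^+$ as two new classes, with $w_j(c')=w_j(c'')=0$. Put $C_\ell=\{c'\}$ and $C_t=\{c''\}$ for $t>\ell$. Add to \eqref{eq:word} the equation with weight $1$ on all of $T^+$ and target $1/(1-\delta)$. For each class $C$, also add the equation
\begin{equation}
\sum_{t\ge0}\delta^t\,\ind[\pi_t\in C]=\sum_{t\ge0}\delta^t\,\ind[C_t=C].
\label{eq:class}
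\end{equation}
Let $T$ consist of $T^+$ and its mirror images, and extend the weights of every equation by $w_j(b,a)=-w_j(a,b)$. Clear denominators, so that all weights and targets are integers of absolute value at most $I$. Number the equations from $0$. We use the game of the track without floors given by
\[
w=\sum_j\rho^jw_j,\qquad \tau=\sum_j\rho^j\tau_j,\qquad \eta=\frac{\beta^{-S}}3,\qquad\text{where }\rho=1+\Big\lceil\frac{4I\beta^S}{1-\delta}\Big\rceil .
\]
Since $m$ is fixed, all these numbers have polynomial length.

The closed path of a separated solution is admissible and satisfies all the equations. So (a) follows from Lemma~\ref{lem:complete}.

For (b), Lemma~\ref{lem:sound} gives a consistent path in $T$ with $|W_0-\tau|\le\eta$. Let it have preperiod $s$ and period $k$. Each residual $\Delta_j=\sum_t\delta^tw_j(\pi_t)-\tau_j$ is a rational number whose denominator divides $\beta^s(\beta^k-\alpha^k)\le\beta^S$. Also $|\Delta_j|\le2I/(1-\delta)$. If $j$ were the largest index with $\Delta_j\ne0$, we would have
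\[
|W_0-\tau|\ge\rho^j\Big(\beta^{-S}-\frac{2I}{(1-\delta)(\rho-1)}\Big)\ge\frac{\beta^{-S}}2>\eta .
\]
Hence all the equations hold. The first added equation then excludes mirror images, so the path lies in $T^+$.

Suppose that $\pi_t\notin C_t$ for some $t$. Take the first such $t$, and let $C$ be the class of $\pi_t$. Lemma~\ref{lem:digits}, applied to \eqref{eq:class}, shows that $C_u=C$ for all $u>t$. Thus $C=\{c''\}$ and $t=\ell$. The same lemma for the class $\{c'\}$ shows that $\pi_u=c'$ for all $u>\ell$.

In all cases, therefore, $\pi_t\in C_t$ for $t<\ell$, and only closing cells occur from time $\ell$ onwards. So $\pi_0\ldots\pi_{\ell-1}$ is a solution. If it had two equal windows, the path would be periodic from the first of them onwards and would never reach a closing cell. This proves (b).

For the last statement, add $D$ to $B$, and add $(D,D)$ to $T$ with weight zero in every equation. Replace the payoff $r(d,D)$ by the negative number $r(d,p)$. Then $(D,D)$ is a strict Nash equilibrium of the stage game, so the constant pair is absorbing. The pair in Lemma~\ref{lem:complete} never plays $D$ and is unaffected. In Lemma~\ref{lem:sound}, Steps 1 and 2 are unchanged. Step 3 applies to every other equilibrium, since without sticks it must play some $(a,b)\in T$ with $b\ne D$. We again obtain \eqref{eq:target}, and the first added equation excludes $(D,D)$ along with the mirror images.
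\end{proof}

\subsection{Long separated words}

In a separated word, each sequence of $m-1$ cells begins at most $n$ windows, so there are at most $n^{2m-1}$ windows. The next lemma lets us reach this order of length while prescribing which parts of the word may coincide.

Consider a sequence of labels in which no label occurs more than twice. An \emph{addressing} assigns to each label a word of $m$ \emph{addresses} in $\{1,\ldots,q\}^2$. Substituting these words for the labels gives a sequence of addresses. Two positions in it are \emph{twins} if they lie at the same place in the two occurrences of a label.

The addressing is \emph{good} if the following holds for all windows starting at positions $s<t$ with $s\equiv t\pmod m$. If the windows agree in their first $m-1$ addresses and in at least one coordinate of the last, then $s+j$ and $t+j$ are twins for some $0\le j<m$.

\begin{lemma}\label{lem:address}
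Let $h\ge1$ be an integer and $q=16mh$. If the sequence of labels has length at most $2h^{2m-1}$, then a good addressing can be found in time polynomial in $h$. If there are $\lambda$ distinct labels, there are at least $h^\lambda$ good addressings.
\end{lemma}

\begin{proof}
Each label has $2m$ variables, one in each \emph{slot}, where a slot is a residue modulo $m$ together with one of the two coordinates. A window contains one variable in each slot. A \emph{key} is a window with one coordinate of its last address omitted, and its \emph{type} is the omitted slot. Keys of the same type come from disjoint windows. So there are at most $2h^{2m-1}$ keys of each type. A variable belongs to at most two keys of each type, and to at most $4m$ keys in total.

We assign values slot by slot. Between slots, a \emph{bucket} is a maximal set of keys of one type that agree in all values assigned so far. We maintain that a bucket whose keys have $j$ unassigned variables contains at most $2h^j$ keys. This holds initially, with $j=2m-1$.

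Within a slot, we assign the variables one at a time. Buckets whose type is this slot do not change. For any other bucket, with $j$ unassigned variables at the start of the slot, call a value \emph{full} once at least $h^{j-1}$ of its keys have received it in this slot. At most $2h$ values are full for one bucket. A variable meets at most $4m$ buckets, so at least $q-8mh\ge h$ values are full for none of them. Give the variable any such value. Each new bucket then has at most $(h^{j-1}-1)+2\le2h^{j-1}$ keys, as required.

Suppose that two keys of the same type end up with the same values. They were in the same bucket when their last slot was assigned. At that point $j=1$, so a value became full as soon as it was used. The two keys therefore received their last value from the same variable, which gives the required twins. The count holds because every variable had at least $h$ choices.
\end{proof}

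\section{Results}
\label{sec:results}

We first give the algorithm. We then prove the lower bounds on the running time, count the critical conditions, and treat small payoffs.

\subsection{Identifying all absorbing states}

A plain list of the absorbing states can be very long. If $r(a,b)=\ind[a=b]$, then all $n^{n^{2m}}$ pairs that play only diagonal cells are absorbing. We therefore describe the absorbing states by products of lists.

\begin{theorem}\label{thm:alg}
In time $2^{O(n^{2m-1}\log n)}L^{O(1)}$, one can write the set of absorbing states as a union of product sets $\prod_x\Lambda(x)$ and compute its cardinality.
\end{theorem}

\begin{proof}
There are at most $(n+1)^n$ matchings. Given the matchings, we have $|K|\le n^{2m-1}$, and there are at most $n^{|K|}$ maps $g$. So there are at most $(n+1)^{2n^{2m-1}}$ skeletons. For each of them, the lists are found in polynomial time by solving \eqref{eq:value} on $K$. Lemma~\ref{lem:skeleton} gives the required union.

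A member of a product has the given skeleton as its own exactly when, for each $y$, it takes every value of $E_y$ on the states with $\bar x=y$. By inclusion and exclusion, the number of such members is
\[
\prod_y\ \sum_{F\subset E_y}(-1)^{|E_y\setminus F|}\prod_{x:\,\bar x=y}|\Lambda(x)\cap F| .
\]
Each sum has at most $2^n$ terms. Adding over the skeletons counts each absorbing state once.
\end{proof}

\subsection{Memory one}

\begin{theorem}\label{thm:one}
Let $m=1$. Under ETH, no algorithm decides in time $2^{o(n\log n)}L^{O(1)}$ whether a symmetric game has an absorbing state.
\end{theorem}

\begin{proof}
Take a subset sum instance with $\nu$ integers. Let $q$ be the least prime with $q\lfloor q/2\rfloor\lfloor\log_2q\rfloor\ge\nu$. By Bertrand's postulate, $q^2\log q=O(\nu)$. Put $\ell=q\lfloor q/2\rfloor$, and split the integers into groups $0,\ldots,\ell-1$ of size at most $\lfloor\log_2q\rfloor$. Give each group $t$ a slope $\sigma_t\in\mathbb F_q$, using each slope $\lfloor q/2\rfloor$ times. For each $t$, fix a map from $\mathbb F_q$ onto the subsets of group $t$.

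Let $R=\{0,\ldots,\ell-1\}$, $R'=\mathbb F_q^2$, $T^+=R\times R'$ and $C_t=\{t\}\times R'$. The cell $(t,(u,v))$ \emph{selects} the subset of group $t$ that corresponds to $v-\sigma_tu$. Its weight is $\delta^{-t}$ times the sum of this subset. We impose one equation \eqref{eq:word}, with the target of the subset sum instance. Any solution of this word problem selects a subset with the required sum.

Conversely, suppose that such a subset exists. For each $t$, there is a line of slope $\sigma_t$ in $\mathbb F_q^2$ all of whose points select the required part of group $t$. A separated solution is obtained by choosing distinct points on these lines, and we check Hall's condition. A set of groups with $j\le q$ different slopes has at most $jq/2$ members. Its lines include $j$ pairwise nonparallel ones, which cover at least $jq-\binom j2\ge jq/2$ points. So distinct points can be chosen.

By Lemma~\ref{lem:word}, we obtain in polynomial time a game that has an absorbing state exactly when the instance is solvable. It has $n=\ell+q^2+8$ actions, so $n\log n=O(\nu)$.
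\end{proof}

\subsection{Longer memory}

For $m\ge2$, a word can have many more positions than there are cells, so we cannot give each position its own payoffs. Instead, we use the limited memory to connect distant positions.

\begin{theorem}\label{thm:long}
For every fixed $m\ge1$, deciding whether a symmetric game has an absorbing state is NP-complete. Under ETH, no algorithm decides it in time $2^{o(n^{2m-1})}L^{O(1)}$.
\end{theorem}

\begin{proof}
The problem is in NP, since $f$ has $n^{2m}$ entries and \eqref{eq:abs} can be checked by solving a linear system.

Take a graph with $\nu$ vertices and edges in total. Give each edge one label and each vertex two private labels. The \emph{block} of a vertex consists of its first private label, the labels of its edges, and its second private label. The concatenation of all blocks has $2\nu$ labels. Apply Lemma~\ref{lem:address} with $h=\lceil\nu^{1/(2m-1)}\rceil$ to obtain a sequence of $\ell=2m\nu$ addresses. The \emph{tag} of a position records its residue modulo $m$ and whether it is first, last or interior in its block. Twins are interior, so they have the same tag as well as the same address.

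Let $R$ and $R'$ be two copies of the set of triples (number in $\{1,\ldots,q\}$, tag, color), with three colors. Let $T^+$ consist of the cells whose two actions have the same tag and the same color. Such a cell is given by an address, a tag and a color. A class consists of the three cells with a given address and tag, and $C_t$ is the class belonging to position $t$. A word with $\pi_t\in C_t$ is thus a coloring of the positions.

For each color $\gamma$, we impose the equation with target $0$ and weights
\[
w_\gamma(c)=\delta\,\ind[c\text{ has color }\gamma\text{ and is not last}]-\ind[c\text{ has color }\gamma\text{ and is not first}].
\]
Its left-hand side is the finite sum $\sum_{t<\ell}\epsilon_t\delta^t$. Here $\epsilon_t=0$ if $t$ is first in its block, and otherwise
\[
\epsilon_t=\ind[\pi_{t-1}\text{ has color }\gamma]-\ind[\pi_t\text{ has color }\gamma].
\]
By Lemma~\ref{lem:digits}, the three equations hold exactly when the color is constant on each block. Solutions therefore correspond to colorings of the vertices.

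If the two ends of an edge have the same color, the two occurrences of its label give equal windows. So a repeat-free solution is a proper coloring.

Conversely, take a proper coloring. Suppose that the windows at $s<t$ agree in their first $m-1$ cells and in at least one action of the last. The tags give $s\equiv t\pmod m$. Since the addressing is good, $s+j$ and $t+j$ are twins for some $j<m$. They lie in the blocks of adjacent vertices, so their cells have different colors and differ in both actions. This is a contradiction, and so the solution is separated.

By Lemma~\ref{lem:word}, we obtain in polynomial time a game that has an absorbing state exactly when the graph is 3-colorable. It has $n=18mq+8=O(h)$ actions, so $n^{2m-1}=O(\nu)$.
\end{proof}

Lemma~\ref{lem:word} gives two further consequences of the same proofs. First, Theorems~\ref{thm:one} and~\ref{thm:long} also hold for the existence of an equilibrium, so they do not depend on how ties are treated. Second, deciding whether a given absorbing state is the only one is coNP-complete and obeys the same lower bounds. This is the simplest form of the completeness question that \cite{MJ} answers for the list in \cite{Usui}.

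\subsection{Critical conditions}

\begin{theorem}\label{thm:critical}
For every fixed $m\ge1$, we have $\chi_n=2^{\Theta(n^{2m-1}\log n)}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:skeleton}, membership of $\mathcal A_n$ is determined by the signs of the linear forms in \eqref{eq:list}. Each skeleton contributes at most $2n^{2m+1}$ forms. The boundary of $\mathcal A_n$ lies in the zero sets of those forms that do not vanish identically. Hence
\[
\chi_n\le2n^{2m+1}(n+1)^{2n^{2m-1}} .
\]

For the lower bound, let $h$ be the largest integer with $32m^2h+8\le n$, and let $q=16mh$. Apply Lemma~\ref{lem:address} to $h^{2m-1}$ labels that each occur once. Let $R$ and $R'$ be two copies of $\{1,\ldots,q\}\times\mathbb Z_m$. Turn the address $(u,v)$ at position $t$ into the cell $((u,t\bmod m),(v,t\bmod m))\in R\times R'$. There are no twins, so we obtain at least
\[
J=h^{h^{2m-1}}=2^{\Omega(n^{2m-1}\log n)}
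\]
separated words of the same length. Close them to admissible paths.

Give the cells of $R\times R'$ and the closing cells real weights that are linearly independent over $\mathbb Q$. Add the mirror images to form $T$, and add unused actions to $B$ so that the game has exactly $n$ actions. If two of our paths have the same value $W_0$, then they have the same rational number $\sum_t\delta^t\ind[\pi_t=c]$ for every cell $c$. They differ in finitely many places, so they are equal by Lemma~\ref{lem:digits}. Our paths thus have at least $J$ different values.

Let $\mathcal W$ be the finite set of values $W_0$ of all consistent paths in $T$. Choose $\eta>0$ smaller than $\beta^{-S}$ and smaller than half of every gap in $\mathcal W$. Choose one $H$ that is valid for all targets between $\min\mathcal W$ and $\max\mathcal W$. As $\tau$ varies, the payoff matrix of the track moves along a line.

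If $\tau$ is the value of one of our paths, the matrix lies in the open set $\mathcal A_n$, by Lemma~\ref{lem:complete}. If $\tau$ is the midpoint of a gap in $\mathcal W$, there is no equilibrium, by Lemma~\ref{lem:sound}. The matrices that have an equilibrium form a closed set containing $\mathcal A_n$, so in this case the matrix lies outside the closure of $\mathcal A_n$.

The line therefore contains $2J-1$ points that lie alternately in $\mathcal A_n$ and outside its closure. This remains true after a small translation. Given $\chi_n$ hyperplanes that cover the boundary, choose the translation so that none of them contains the line. The line meets the boundary in at least $2J-2$ points, and each hyperplane contains at most one of them. Hence $\chi_n\ge2J-2$.
\end{proof}

\subsection{Small payoffs}
\label{sec:small}

The payoffs in Theorems~\ref{thm:one} and~\ref{thm:long} have polynomially many digits, because the single condition \eqref{eq:target} controls a long path. Floors let us renew the condition every two rounds.

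\begin{theorem}\label{thm:small}
For $m=1$, deciding whether a symmetric game has an absorbing state is NP-complete even when the payoffs are integers of absolute value $O(n^2)$.
\end{theorem}

\begin{proof}
In three-dimensional matching we are given triples $(j,\gamma,\gamma')$ with $1\le j\le k$ and $1\le\gamma\le k<\gamma'\le2k$. We must choose one triple for each $j$ so that none of the \emph{colors} $1,\ldots,2k$ is used twice. Build an acyclic directed graph with nodes $v_0,\ldots,v_k$ and, for each triple, a route from $v_{j-1}$ to $v_j$ through a new node, with arcs colored $\gamma$ and $\gamma'$. The question is whether some route from $v_0$ to $v_k$ repeats no color.

Let the graph have $\nu$ nodes, and give them the distinct numbers $\phi(v)\in\{4k,8k,\ldots,4k\nu\}$. Put $F=8k\nu$, $\tau=\phi(v_0)$ and $\eta=\delta^2/5$. The track consists of the cells in Table~\ref{tab:small} and their mirror images. Each listed cell $(a,b)$ has two actions of its own, whose floors are chosen so that $(\theta(b),-\theta(a))$ is the listed interval. The \emph{node} of an arc cell is the tail of the arc, and the node of the final cell is $v_k$.

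\begin{table}[ht]
\centering
\begin{tabular}{lll}\toprule
\textbf{Cell} & \textbf{Weight} & \textbf{Interval}\\\midrule
Arc $u\to v$ with color $\gamma$ & $\phi(u)-\delta(F+\delta\gamma+\delta\phi(v))$ & $(\phi(u)-\eta,\ \phi(u)+\eta)$\\
Color $\gamma$ & $F+\delta\gamma$ & $(F,\ 2F)$\\
Final & $(1-\delta)\phi(v_k)$ & $(\phi(v_k)-\eta,\ \phi(v_k)+\eta)$\\\bottomrule
\end{tabular}
\caption{The track used in Theorem~\ref{thm:small}.}
\label{tab:small}
\end{table}

Suppose that a route repeats no color. Play each of its arcs followed by the color of that arc, and then play the final cell forever. This path is admissible. By \eqref{eq:rec}, we have $W_t=\phi(u)$ at a cell with node $u$. At the color cell after an arc into $v$, we have $W_t=F+\delta\gamma+\delta\phi(v)\in(F,2F)$. Lemma~\ref{lem:complete} gives an absorbing state.

Conversely, suppose that there is an absorbing state, and take the path from Lemma~\ref{lem:sound}. At a stick we have $Z_t\ge P>1$. By \eqref{eq:floor}, we have $W_t<0$ at a mirror image and $W_t\ge F-\eta$ at a color cell. At a cell with node $u$, it gives
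\begin{equation}
|W_t-\phi(u)|+Z_t\le2\eta .
\label{eq:node}
\end{equation}
Say that time $t$ is \emph{near} an integer $j\in[1,F-1]$ if $|W_t-j|+Z_t\le2/5$. In that case $\pi_t$ must have a node $u$, and $|\phi(u)-j|<1$ gives $\phi(u)=j$. By \eqref{eq:target}, time $0$ is near $\phi(v_0)$, so $\pi_0$ has node $v_0$.

Suppose that $\pi_t$ is an arc $u\to v$ with color $\gamma$. By \eqref{eq:rec} and \eqref{eq:node},
\[
|W_{t+1}-F-\delta\gamma-\delta\phi(v)|+Z_{t+1}\le2\eta/\delta .
\]
So $\pi_{t+1}$ is the cell of some color $\tilde\gamma$. Applying \eqref{eq:rec} again shows that time $t+2$ is near $\phi(v)+\gamma-\tilde\gamma$. This integer must then be a multiple of $4k$. Hence $\tilde\gamma=\gamma$, and $\pi_{t+2}$ has node $v$.

The path thus follows a route from $v_0$ until it plays the final cell, which it must do because the graph is acyclic. The color cells on the way are followed by cells with different nodes. By consistency they are all different, so the route repeats no color.

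Finally, we can take $H=O(k\nu)=O(n^2)$. All payoffs are then $O(n^2)$ and have a common denominator that depends only on $\delta$. Multiplying by it does not change the absorbing states.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have shown that, for fixed memory and a fixed rational discount factor, the difficulty of identifying absorbing states is governed by the at most $n^{2m-1}$ states of a skeleton. The choices in the remaining states are independent of each other, which removes a factor $n$ from the exponent of the search in \cite{MJ}. Under ETH, the order of the resulting exponent is optimal for memory one. For every fixed memory, a complete table of critical conditions has size $2^{\Theta(n^{2m-1}\log n)}$ at best.

For $m\ge2$, a factor $\log n$ remains between the exponents of our upper and lower bounds on the running time, and we have not closed this gap. The lower bounds concern constructed games with many actions. They do not exclude faster methods for structured games such as Bertrand competition, or for two-action games with growing memory. It also remains open whether the memory-one problem can be solved in time $2^{O(n)}$ when the payoffs are small integers.

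\end{document}
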